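\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textsf{On Polya's Criterion in Higher Dimensions and the Random Binning Maps of Isotropic Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polya's criterion represents a convexly decreasing kernel on the line as a mixture of triangular functions, each of which is the probability that two points share a bin of a random grid. Chen, Cheng, and Liu (2016) traced the random binning feature map to this fact and showed that it has a smaller variance than the random Fourier map. They left open how to define bins when the triangular function is replaced by a multidimensional kernel that is not a tensor product. The classical isotropic replacement is Askey's truncated power $(1-\|x\|)_+^{\alpha}$, which is positive-definite on $\real^d$ exactly when $\alpha\ge(d+1)/2$.

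We prove that for all sufficiently large $d$, the truncated power is the same-bin probability of a random partition of $\real^d$ whenever it is positive-definite, the critical exponent included. Hence, every kernel that meets the Polya--Askey criterion in these dimensions has an exact random binning map. In every dimension, we show that a regular decreasing kernel has a power that admits binning if and only if it has a cusp at the origin. We also prove a necessary condition, with an optimal exponent, that ties the behavior of a binning kernel at the origin to its decay. It implies that the isotropic kernel constructed from a gamma distribution admits binning in dimension $d\ge2$ if and only if the shape is at most $2$.
\end{abstract}

\section{Introduction}
A function $k:[0,\infty)\to\real$ with $k(0)=1$ is an \emph{isotropic kernel} on $\real^d$ if the matrix $K$ with elements $K_{ij}=k(\|x_i-x_j\|)$ is positive semi-definite for every finite set of points, the norm being Euclidean. By Bochner's theorem, a continuous kernel is the expectation of a random wave, and sampling this wave gives the random Fourier map of Rahimi and Recht~\cite{RR}. Some kernels have a second representation,
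\begin{equation}\label{eqn:bin}
k(\|x-x'\|)=\Pr(x\text{ and }x'\text{ lie in the same bin}),
\end{equation}
for a random partition of $\real^d$ into bins. We call them \emph{binning kernels}. The indicator vector of the bin is then an unbiased feature map with one nonzero element. The same functions are known as collision probabilities in locality-sensitive hashing~\cite{Charikar} and as mosaic covariances in geostatistics~\cite{CD}.

On the line, binning kernels are supplied by Polya's criterion. A continuous convex function with $k(0)=1$ and $k(\infty)=0$ is of the form
\begin{equation}\label{eqn:polya}
k(r)=\int_0^{\infty}\left(1-\frac{r}{w}\right)_+dF(w)
\end{equation}
for a cumulative distribution function (cdf) $F$ on $(0,\infty)$, where $t_+=\max\{0,t\}$. The integrand satisfies~\eqref{eqn:bin} for a randomly shifted grid of spacing $w$. Chen, Cheng, and Liu~\cite{CCL} used~\eqref{eqn:polya} to construct a catalog of kernels, and they proved that random binning approximates each of them with a smaller variance than random Fourier does. In several dimensions, their maps cover only tensor products. They observed~\cite[Section~4.3]{CCL} that the integrand of~\eqref{eqn:polya} may be replaced by a multidimensional kernel, and they identified the obstacle: one does not know how to make bins for the new integrand.

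For isotropic kernels, the standard replacement is due to Askey~\cite{Askey}:
\begin{equation}\label{eqn:askey}
k(r)=\int_0^{\infty}\left(1-\frac{r}{w}\right)_+^{\alpha}dF(w).
\end{equation}
The truncated power $(1-r)_+^{\alpha}$ is a kernel on $\real^d$ if and only if $\alpha\ge(d+1)/2$~\cite{Askey,Golubov}. Our main result, proved in Section~\ref{sec:main}, is that for all $d$ beyond an absolute constant, the same inequality decides whether it is a binning kernel. In these dimensions, therefore, the passage from Polya's criterion to random binning holds without any loss in the exponent. The construction, described in Section~\ref{sec:balls}, combines balls of random sizes with an occasional one-dimensional grid. It also shows, in every dimension, that high powers of any regular kernel with a cusp are binning kernels.

Several isotropic binning kernels were known earlier. Poisson hyperplanes give $e^{-r}$ and thus all completely monotone kernels~\cite{CD,ELMM}; so do the STIT tessellations~\cite{OT}, which generalize the Mondrian features~\cite{Balog}. A rotated Mondrian process~\cite{OO} and a grid along a random direction~\cite{DIIM} give other kernels, none of compact support. Schwab, Schlather, and Potthoff~\cite{SSP} obtain integer powers of $1-r/c$ from finitely many hyperplanes, but on a bounded domain in which the distance never exceeds $c$. Matheron's dead leaves model~\cite{Matheron} does give compact support, and we use it as a building block. We will see that by itself it produces no truncated power. A different line of work attaches weights to the bins~\cite{KNRVZ}, which enlarges the class of kernels but gives up~\eqref{eqn:bin}. Closest to our result, Gneiting~\cite{Gneiting} related Askey's criterion to overlaps of random balls; see also~\cite{SBS}. Overlapping balls do not form a partition, however. To our knowledge, no truncated power was known to be a binning kernel on $\real^d$ for any $d\ge2$.

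The distinction between overlaps and partitions is a real one. In Section~\ref{sec:necessary}, we prove that in two or more dimensions, a binning kernel that is too close to linear at the origin must decay slowly. We apply this condition to the catalog of~\cite{CCL} in Section~\ref{sec:examples}. It excludes kernels that are convex, positive-definite in all dimensions, and generated by overlaps of balls. Section~\ref{sec:maps} discusses the resulting feature maps, and Section~\ref{sec:conclude} collects the contributions and the questions that remain.

\section{Binning by Random Balls}\label{sec:balls}
Formally, a random binning is a jointly measurable random map from $\real^d$ to a countable set, and the bins are its level sets. Denote by $\cB_d$ the set of functions $k$ for which some random binning satisfies~\eqref{eqn:bin} for all $x$ and $x'$. The binnings constructed in this paper are stationary and isotropic, whereas the negative results assume neither property.

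A few facts are immediate. Members of $\cB_d$ are kernels, and $1-k$ is subadditive. Restriction to a subspace gives $\cB_{d+1}\subset\cB_d$. Overlaying independent binnings shows that $\cB_d$ is closed under products. It is also closed under convex combinations and under scale mixtures $k\mapsto\int k(\cdot/w)\,dF(w)$.

Throughout, $\nu=(d+1)/2$, and $c$ and $C$ denote positive constants whose values may change from line to line. Let $h_d(r)$ be the volume common to two balls of unit diameter whose centers are $r$ apart, normalized so that $h_d(0)=1$. This function is called \emph{Euclid's hat}~\cite{Gneiting}, and $-h_d'(r)$ is a positive multiple of $(1-r^2)_+^{\nu-1}$. Let $\cH_d$ be the set of its scale mixtures. By Tonelli's theorem, a function $\gamma$ with $\gamma(0)=1$ belongs to $\cH_d$ as soon as
\begin{equation}\label{eqn:test}
\gamma(r)=\int_r^{\infty}g(t)\,dt\quad(r\ge0),
\qquad
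g(t)=\int_0^{\infty}(w^2-t^2)_+^{\nu-1}\,d\mu(w)\quad(t>0)
\end{equation}
for a nonnegative measure $\mu$. The following lemma is Matheron's~\cite{Matheron}; see also~\cite{CD,SSP}.

\begin{lemma}[Dead leaves]\label{lem:leaves}
If $\gamma\in\cH_d$, then $\gamma/(2-\gamma)\in\cB_d$.
\end{lemma}

\begin{proof}
Let $F$ be the mixing cdf of $\gamma$ and let $v(w)$ be the volume of a ball of diameter $w$. Drop balls according to a Poisson process whose intensity in time $t>0$, diameter $w$, and center $z$ is $dt\,dF(w)\,dz/v(w)$. Assign each point to the first ball that covers it. Points with no first ball go to one extra bin, an event of probability zero for any given point.

Balls that cover $x$ arrive at rate $1$. With $r=\|x-x'\|$, those that cover both $x$ and $x'$ arrive at rate $\gamma(r)$, and those that cover at least one arrive at rate $2-\gamma(r)$. The two points share a bin exactly when the first ball of the last kind covers both.
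\end{proof}

\subsection{Special Case}
Lemma~\ref{lem:leaves} realizes a kernel $k$ whenever $2k/(1+k)\in\cH_d$. For one rational function, this condition can be verified exactly in every dimension.

\begin{theorem}\label{thm:rational}
For every integer $m\ge(d+1)/2$, the function $\left(\frac{1-r}{1+r}\right)_+^m$ belongs to $\cB_d$.
\end{theorem}

\begin{proof}
We may assume that $d=2m-1$. On $[0,1)$, the function $\gamma=2k/(1+k)$ satisfies
\[
-\gamma'(r)=\frac{4m(1-r^2)^{m-1}}{[(1-r)^m+(1+r)^m]^2}=f(r^2),
\qquad
f(t)=m(1-t)^{m-1}\prod_{j=1}^{\lfloor m/2\rfloor}\left(1+\frac{t}{t_j}\right)^{-2},
\]
where $t_j=\tan^2((2j-1)\pi/(2m))$. Every factor of $f$ has derivatives of alternating signs on $[0,1]$. Hence, $(-1)^jf^{(j)}\ge0$ there for all $j$. Taylor's formula at $t=1$ reads
\[
(m-1)!\,f(t)=(-1)^{m-1}f^{(m-1)}(1)(1-t)^{m-1}+\int_t^1(\sigma-t)^{m-1}(-1)^mf^{(m)}(\sigma)\,d\sigma,
\]
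which is~\eqref{eqn:test} with $\sigma=w^2$.
\end{proof}

\subsection{Correction by a Grid}\label{sec:grid}
The truncated power is out of reach of Lemma~\ref{lem:leaves}. Members of $\cH_d$ are convex, whereas $\gamma=2k/(1+k)$ has
\[
\gamma''(0)=\tfrac12\left[k''(0)-k'(0)^2\right],
\]
which equals $-\alpha/2$ when $k(r)=(1-r)_+^{\alpha}$. We repair this defect by dividing out a second binning kernel, one whose second derivative vanishes at the origin.

Take $F$ in~\eqref{eqn:polya} to be the gamma distribution with shape $4$ and scale $1$. The resulting kernel, a member of the catalog in~\cite{CCL}, is
\[
\varphi(y)=\left(1+\frac{2y}{3}+\frac{y^2}{6}\right)e^{-y}=1-\frac{y}{3}+\frac{y^4}{72}+O(y^5).
\]
As in~\cite{DIIM}, apply the corresponding one-dimensional grid to the inner product of $x$ with a standard normal vector. With $N$ standard normal, this shows that
\begin{equation}\label{eqn:q}
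q(y):=E[\varphi(y|N|)]=1-by+\frac{y^4}{24}+O(y^5),
\qquad b=\frac13\sqrt{\frac{2}{\pi}},
\end{equation}
belongs to $\cB_d$ for all $d$. The function $q$ is entire, and for every $j\ge0$,
\begin{equation}\label{eqn:q.bound}
|q^{(j)}(y)|\le C_j(1+|y|)^{-j-1},\qquad \Re y\ge0.
\end{equation}
To see this, write $q^{(j)}(y)=\sqrt{2/\pi}\int_0^{\infty}t^j\varphi^{(j)}(yt)e^{-t^2/2}\,dt$ and rotate the path to $\arg t=-\frac13\arg y$. On the new path, $|\arg(yt)|\le\pi/3$, so that $|\varphi^{(j)}(yt)|\le C_je^{-|yt|/4}$; also $|e^{-t^2/2}|\le e^{-|t|^2/4}$.

Now let $k\ge0$ be a function such that $\psi=-\log k$ is smooth on a right neighborhood of the origin, with $\psi(0)=0$ and $\psi'(0)=1$. Fix $A>0$ with $A^2b^2\ge\psi''(0)$. For real $n\ge A^2$, define
\begin{equation}\label{eqn:setup}
\theta=\frac{A}{\sqrt n},\qquad
\kappa(y)=k(y/n)^n,\qquad
Q=1-\theta+\theta q,\qquad
\gamma=\frac{2\kappa}{\kappa+Q},\qquad
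g=-\gamma'.
\end{equation}
As $n\to\infty$, the function $g$ tends to
\[
g_0(y)=\frac{2e^{-y}}{(1+e^{-y})^2}=\frac12\sech^2\frac{y}{2}.
\]
Let $P(y)=p_0+p_1y+\cdots+p_4y^4$ be the Taylor polynomial of $g-g_0$ at the origin.

\begin{lemma}\label{lem:local}
In the setting of~\eqref{eqn:setup}:
\begin{enumerate}
\item If $\gamma\in\cH_d$, then $k^n\in\cB_d$.
\item We have $p_1\le0$, and $p_3=\theta/12+O(\theta^2)$ as $n\to\infty$.
\item For $\Re(y^2)\ge0$, we have $g_0(y)=\frac12E[e^{-Sy^2}]$, where $S$ is a positive random variable whose density $f_S$ is continuous and positive on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, note that $Q\in\cB_d$ and $\kappa=Q\cdot\gamma/(2-\gamma)$, and apply Lemma~\ref{lem:leaves}.

For the second, put $\chi(y)=n\psi(y/n)+\log Q(y)$, so that
\[
\gamma=1-\tanh(\chi/2)=1-\chi/2+\chi^3/24+O(\chi^5).
\]
By~\eqref{eqn:q}, the Taylor coefficients of $\chi$ satisfy
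\[
\chi_1=1-\theta b,\qquad
\chi_2=\frac{\psi''(0)-A^2b^2}{2n}\le0,\qquad
\chi_4=\frac{\theta}{24}+O(\theta^2).
\]
Because $g_0$ is even, $p_1$ and $p_3$ are coefficients of $g$ itself. Thus, $p_1=\chi_2$ and $p_3=2\chi_4-\chi_1^2\chi_2/2$, where $\chi_2=O(\theta^2)$.

The third claim is the known fact that the logistic density is a mixture of normal ones~\cite{AM}. The product formula for $\cosh$ gives it with $S=\sum_{j\ge1}G_j/((2j-1)\pi)^2$, where the $G_j$ are independent Gamma$(2,1)$ variables. The first summand has a bounded continuous density that is positive on $(0,\infty)$, and the sum of the others is arbitrarily small with positive probability.
\end{proof}

\section{Polya's Criterion in Higher Dimensions}\label{sec:main}
By Lemma~\ref{lem:local}, our task is to show that the measure $\mu$ in~\eqref{eqn:test} is nonnegative. This measure is a derivative of order $\nu$, a half-integer when $d$ is even. We compute it by the Cauchy formula for fractional derivatives~\cite[Section~22]{SKM}, in the following form. All powers are principal.

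\begin{lemma}\label{lem:inversion}
Let $f$ be real-analytic on $(0,1)$, with a convergent expansion $f(\tau)=\tau^{\nu-1}(f_0+\sum_jf_j\tau^j)$ near the origin, where $j=1,\frac32,2,\ldots$. For $0<\sigma<1$, define
\begin{equation}\label{eqn:M}
M(\sigma)=\frac{\nu}{2\pi\im}\oint f(z)(z-\sigma)^{-\nu-1}\,dz,
\end{equation}
along a thin loop that starts and ends at $0$ and winds once counterclockwise around $(0,\sigma]$. Then,
\[
f(\tau)=f_0\tau^{\nu-1}+\int_0^{\tau}(\tau-\sigma)^{\nu-1}M(\sigma)\,d\sigma,\qquad 0<\tau<1.
\]
\end{lemma}

\begin{proof}
The loop integral for the beta function $B$~\cite[Equation~5.12.10]{DLMF} gives
\[
\frac{\nu}{2\pi\im}\oint z^{\nu-1+j}(z-\sigma)^{-\nu-1}\,dz=\frac{\Gamma(\nu+j)}{\Gamma(\nu)\Gamma(j)}\,\sigma^{j-1},
\]
which vanishes for $j=0$. Hence, $M(\sigma)=\sum_jf_j\sigma^{j-1}/B(\nu,j)$ for small $\sigma$, and termwise integration proves the claim for small $\tau$. The function $M$ is analytic on $(0,1)$, and it is analytic in $\sqrt{\sigma}$ near the origin. Therefore, $\tau^{\nu}\int_0^1(1-v)^{\nu-1}M(\tau v)\,dv$ is analytic in $\tau\in(0,1)$, and the identity extends to the whole interval.
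\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ such that for every $d\ge d_0$ and $\alpha>0$, the following are equivalent:
\begin{enumerate}
\item $(1-r)_+^{\alpha}$ is a binning kernel on $\real^d$;
\item $(1-r)_+^{\alpha}$ is positive-definite on $\real^d$;
\item $\alpha\ge(d+1)/2$.
\end{enumerate}
For $d<d_0$, the first statement holds whenever $\alpha\ge(d_0+1)/2$.
\end{theorem}

\begin{proof}
The first statement implies the second, which implies the third by~\cite{Golubov}. For $\alpha>\nu$, the function $(1-r)_+^{\alpha}$ is the scale mixture of $(1-r)_+^{\nu}$ by the Beta$(\nu+1,\alpha-\nu)$ distribution. The last sentence of the theorem follows by restriction. Hence, it suffices to show that $(1-r)_+^{\nu}\in\cB_d$ when $\nu=(d+1)/2$ is large. All constants in this proof are absolute.

Use~\eqref{eqn:setup} with $k(r)=(1-r)_+$, $n=\nu$, and $A=1/b$. Note that $\theta\to0$ and $1/\nu=O(\theta)$. We work with the variables
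\[
r=y/\nu,\qquad u=1-r,\qquad z=1-r^2=u(2-u).
\]
Since $\kappa=u^{\nu}$, we have
\[
g=2u^{\nu-1}\Phi(u),\qquad \Phi(u)=\frac{Q+uQ'}{(Q+u^{\nu})^2},
\]
where $Q$ and $Q'$ are evaluated at $y=\nu(1-u)$. As a function of $z$, this $g$ meets the hypothesis of Lemma~\ref{lem:inversion}, with $f_0>0$. With $\sigma=1-w^2$, the conclusion of that lemma takes the form~\eqref{eqn:test} for $\gamma(\nu r)$. By Lemma~\ref{lem:local}, it remains to prove that $M(\sigma)\ge0$ for $0<\sigma<1$.

Write $\sigma=\rho^2$. We discuss two cases, separated by a large constant $\delta\ge3$ that is fixed in the first one.

\medskip\noindent\emph{Case 1: large balls, $\nu(1-\rho)\ge\delta$.}
Put $\epsilon=\theta+\rho^{\nu-1}\le\theta+e^{-\delta/2}$. On the disc $|u|\le1$, we have $\Re y\ge0$; thus, $|Q-1|+|Q'|\le C\theta$ by~\eqref{eqn:q.bound}. Schwarz's lemma then gives $|Q(y)-Q(\nu)|\le C\theta|u|$. When $\epsilon$ is small, it follows that $\Phi$ is analytic on the disc $|u|\le\rho$ slit along $[-\rho,0]$, and that on this set,
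\begin{equation}\label{eqn:Phi}
|\Phi(u)-\Phi(0)|\le C\epsilon|u|,\qquad \Phi(0)=1/Q(\nu)\ge1.
\end{equation}
Because $z-\sigma=u(2-u-\rho^2/u)$, the integral~\eqref{eqn:M} becomes
\[
\frac{M(\sigma)}{4\nu}=\frac{1}{2\pi\im}\oint\Phi(u)\,\frac{1-u}{u^2}\left(2-u-\frac{\rho^2}{u}\right)^{-\nu-1}du.
\]
Expand the loop to the boundary of the slit disc. The reason for this choice is that on the circle $u=\rho e^{\im\phi}$, the last factor equals the positive weight
\[
\omega(\phi)=(2-2\rho\cos\phi)^{-\nu-1}.
\]
Let $\bar\omega=\frac{1}{2\pi}\int_{-\pi}^{\pi}\omega\,d\phi$, and denote by $\langle\cdot\rangle$ the average with respect to the weight $\omega$. By~\eqref{eqn:Phi}, the circle contributes
\begin{equation}\label{eqn:circle}
\bar\omega\,\big\langle\Phi(u)(u^{-1}-1)\big\rangle
=\bar\omega\left[\Phi(0)\,a+O\big(\epsilon\langle|1-u|\rangle\big)\right],
\qquad a:=\frac{\langle\cos\phi\rangle}{\rho}-1.
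\end{equation}

We compare the error with $a$. Integrating the derivative of $\sin\phi\,(1-\rho\cos\phi)^{-\nu}$ over a period gives $\langle\cos\phi-\rho\cos^2\phi\rangle=\nu\rho\langle\sin^2\phi\rangle$; that is,
\[
a=(\nu-1)\langle\sin^2\phi\rangle.
\]
Let $\beta=\langle1-\cos\phi\rangle$. Both $1+\cos\phi$ and $\omega$ decrease on $[0,\pi]$. Chebyshev's integral inequality for the measure $(1-\cos\phi)\,d\phi$ therefore gives $\langle\sin^2\phi\rangle\ge\beta/2$, and so $\beta\le2a/(\nu-1)$. For $\nu\ge3$, we obtain $1-\rho=\rho a+\beta\le2a$, and hence $a\ge3/(2\nu)\ge1/(\nu-1)$. Consequently,
\[
\langle|1-u|^2\rangle=(1-\rho)^2+2\rho\beta\le8a^2,
\]
and~\eqref{eqn:circle} is at least $\bar\omega a(1-C\epsilon)$.

On the slit $u=-v$, the values of $\Phi$ on the two edges differ by $O(v^{\nu})$. Moreover,
\[
(2+v+\rho^2/v)^{-\nu-1}\le(2+2\rho)^{-\nu-1}\le\bar\omega.
\]
Thus, the two edges together contribute at most
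\[
C\bar\omega\int_0^{\rho}v^{\nu-2}\,dv=C\bar\omega\,\frac{\rho^{\nu-1}}{\nu-1}\le C\bar\omega a\epsilon
\]
in absolute value. We conclude that $M(\sigma)\ge4\nu\bar\omega a(1-C\epsilon)$. Fix $\delta$ so large that this bound is positive for all large $\nu$.

\medskip\noindent\emph{Case 2: small balls, $\nu(1-\rho)<\delta$.}
Define
\[
\lambda=\frac{1}{\nu(1-\sigma)}>\lambda_0:=\frac{1}{2\delta},
\qquad
W(y)=\left(1-\frac{\lambda y^2}{\nu}\right)^{-\nu-1}.
\]
Let $\Omega$ be the closed quadrilateral in the $y$-plane with vertices $0$, $\frac{\nu}{2}e^{-\im\pi/3}$, $\nu$, and $\frac{\nu}{2}e^{\im\pi/3}$. We first claim that $g$ has no poles in $\Omega\cup\{|y|\le1\}$ and that
\begin{equation}\label{eqn:close}
|g-g_0|\le C\theta\quad\text{on }\Omega\cup\{|y|\le1\}.
\end{equation}
On $\Omega$, we have $|r|^2\le\Re r$ and $|r|\le2\Re r$. Hence, $|u|^2\le1-|r|/2$, and both $u$ and $e^{-r}$ lie in the closed right half-plane and have modulus at most $e^{-|r|/4}$. Since $|u-e^{-r}|\le|r|^2/2$,
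\[
|u^{\nu}-e^{-y}|+|u^{\nu-1}-u^{\nu}|\le(\nu|r|^2+|r|)\,e^{-(\nu-1)|r|/4}\le C/\nu.
\]
The left-hand side is clearly $O(1/\nu)$ for $|y|\le1$, too. On both sets, $e^{-y}$ is bounded, $|1+e^{-y}|\ge c$, and $|Q-1|+|Q'|\le C\theta$. The claim follows. By~\eqref{eqn:close} and Cauchy's estimates, the coefficients of $P$ are $O(\theta)$, and
\begin{equation}\label{eqn:remainder}
|g-g_0-P|\le C\theta|y|^5\quad\text{on }\Omega.
\end{equation}

Now expand the loop in~\eqref{eqn:M} to $\partial\Omega$. Because $z-\sigma=(1-\sigma)(1-\lambda y^2/\nu)$ and $dz=-2y\,dy/\nu^2$, the value $M(\sigma)$ is a positive multiple of
\[
I=\frac{1}{\pi\im}\int_{\partial\Omega}g(y)W(y)\,y\,dy,
\]
where the boundary is traversed upward through the origin. Let $V$ be the union of the two full rays $\arg y=\pm\pi/3$, also traversed upward, and write
\[
T[f]=\frac{1}{\pi\im}\int_Vf(y)W(y)\,y\,dy.
\]
On $V$, we have $\Re(-y^2)=|y|^2/2$. For $\nu\ge5$, this gives
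\[
|W|\le\left(1+\frac{\lambda|y|^2}{2\nu}\right)^{-\nu}\le\left(1+\frac{\lambda|y|^2}{10}\right)^{-5},
\qquad\text{and thus}\qquad
\int_V|y|^6|W|\,|dy|\le C\lambda^{-7/2}.
\]

The difference $I-T[g_0+P]$ consists of three parts. The two sides of $\Omega$ that lie in $V$ contribute $O(\theta\lambda^{-7/2})$ by~\eqref{eqn:remainder}. On the rest of $V$, we have $|y|\ge\nu/2$ and $|(g_0+P)y|\le C|y|^6/\nu$, which gives the same bound. On the other two sides of $\Omega$, we have $\nu/2\le|y|\le\nu$ and $|g|\le C$. Once $\lambda_0\nu\ge8$, we also have $|W|\le(\lambda\nu/8)^{-\nu-1}\le(\lambda\nu/8)^{-7/2}$ there, so that these sides contribute $O(\nu^{-3/2}\lambda^{-7/2})$. Altogether,
\begin{equation}\label{eqn:I}
I=T[g_0]+T[P]+O(\theta\lambda^{-7/2}).
\end{equation}

To evaluate $T[P]$, rotate $V$ to the imaginary axis:
\[
T[y^j]=\frac{1}{\pi}\int_{-\infty}^{\infty}(\im t)^{j+1}\left(1+\frac{\lambda t^2}{\nu}\right)^{-\nu-1}dt,\qquad 0\le j\le4.
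\]
This integral vanishes for even $j$ and is negative for $j=1$. For $j=3$, it is at least $\frac1\pi\int t^4e^{-2\lambda t^2}dt=c\lambda^{-5/2}$. By Lemma~\ref{lem:local}, $T[P]\ge c\theta\lambda^{-5/2}$ for large $\nu$.

To evaluate $T[g_0]$, rotate the rays to $\arg y=\pm\pi/4$; the function $g_0$ is bounded and analytic in between. Put $y^2=\im t$ and use Lemma~\ref{lem:local} again:
\[
T[g_0]=\frac12E\left[\frac{1}{2\pi}\int_{-\infty}^{\infty}e^{-\im St}\left(1-\frac{\im\lambda t}{\nu}\right)^{-\nu-1}dt\right].
\]
The bracket is the density of $\lambda G$ evaluated at $S$, where $G$ has the gamma distribution with shape $\nu+1$ and scale $1/\nu$. Hence, $T[g_0]=\frac12E[f_S(\lambda G)]$, and~\eqref{eqn:I} yields
\[
I\ge\tfrac12E[f_S(\lambda G)]+\theta\lambda^{-5/2}\left(c-\frac{C}{\lambda}\right).
\]
For $\lambda\ge\lambda_1:=C/c$, both terms are nonnegative. For $\lambda_0\le\lambda\le\lambda_1$, the first term is bounded below by a positive constant, because $G\to1$ in probability, whereas the second is $O(\theta)$. Thus, $I\ge0$ for all $\lambda\ge\lambda_0$ once $\nu$ is large, which completes the proof.
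\end{proof}

The binning obtained in the proof is simple to describe. One carves out balls of random diameters as in Lemma~\ref{lem:leaves}. Then, with probability $\theta=3\sqrt{\pi/(d+1)}$, one cuts the result by a single family of equally spaced parallel hyperplanes. All bins have diameter at most $1$, apart from the null bin. Taking scale mixtures gives the counterpart of Polya's criterion.

\begin{corollary}[Polya--Askey criterion for binning]\label{cor:askey}
Let $m=\lfloor\max\{d,d_0\}/2\rfloor+1$. Suppose that $k$ is continuous on $[0,\infty)$ with $k(0)=1$ and $k(\infty)=0$, and that $(-1)^jk^{(j)}$ is nonnegative, nonincreasing, and convex on $(0,\infty)$ for $0\le j\le m-1$. Then, $k\in\cB_d$.
\end{corollary}

\begin{proof}
By Williamson's theorem~\cite{Williamson}, such a function has the form~\eqref{eqn:askey} with $\alpha=m$. Draw $w$ from $F$ and dilate the binning of Theorem~\ref{thm:main} by $w$.
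\end{proof}

\begin{remark}
Keeping each bin independently with probability $p\in(0,1)$ gives a random set whose indicator has correlation function $k$. Hence, the kernels of Theorem~\ref{thm:main} and Corollary~\ref{cor:askey} also define valid indicator variograms~\cite{Emery,ELMM}, for every volume fraction.
\end{remark}

\subsection{Powers of a Kernel}
In a fixed dimension, the same construction applies to a broad class of functions. Call $k$ \emph{regular} if for some $0<R\le\infty$ the following hold:
\begin{enumerate}
\item $k$ is smooth and positive on $[0,R)$, with $k(0)=1$ and $k'<0$ on $(0,R)$;
\item $k(r)\to0$ as $r\to R$, and $k=0$ on $[R,\infty)$;
\item as $r\to R$, the quantity $r|k'/k|$ stays away from zero, and $k^{(j)}/k=O(|k'/k|^j)$ for every $j$.
\end{enumerate}
The last condition holds, for example, when $k$ is a polynomial times $e^{-r}$, or a positive power of $R-r$ times a function that is smooth and positive at $R$. Neither convexity nor positive definiteness is assumed.

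\begin{theorem}\label{thm:powers}
Let $k$ be regular and let $d\ge1$. If $k'(0)<0$, then $k^n\in\cB_d$ for all sufficiently large $n$. If $k'(0)=0$, then no positive power of $k$ belongs to $\cB_d$.
\end{theorem}

\begin{proof}
If $k^n\in\cB_d$ and $k'(0)=0$, subadditivity gives $1-k(r)^n\le j[1-k(r/j)^n]\to0$ as $j\to\infty$, which is impossible. Suppose then that $k'(0)<0$, rescale so that $k'(0)=-1$, and use~\eqref{eqn:setup}. Increasing $d$ if necessary, assume that $\nu$ is an integer $m\ge3$. Let $\partial=-d/d(y^2)$, so that
\begin{equation}\label{eqn:partial}
\partial^mf=\sum_{j=1}^mc_j\,y^{j-2m}f^{(j)},\qquad c_m=(-1/2)^m.
\end{equation}
We will show that $\partial^mg\ge0$ on $(0,nR)$ and that $\partial^jg\to0$ at the right end for $j<m$. Integrating $m$ times from this end then gives~\eqref{eqn:test}, and Lemma~\ref{lem:local} concludes the proof. Constants may depend on $k$ and $m$.

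First, consider $y\ge Y$, with $Y$ large and $n\ge Y$. Put $p=\psi'(y/n)$. By regularity, $|\psi^{(j)}|\le C(\psi')^j$ and $r\psi'(r)\ge c\min\{r,1\}$ on the whole of $[0,R)$. Thus, $yp\ge cY\ge1$, and for $1\le j\le m+1$,
\[
\kappa^{(j)}=(-p)^j\kappa\,[1+O(1/n)],\qquad Q^{(j)}=O(\theta y^{-j})=O(\theta p^j).
\]
Leibniz's rule, applied to $\gamma=2\kappa\cdot(\kappa+Q)^{-1}$, gives $g^{(j)}=2(-1)^jp^{j+1}\kappa\,[1+O(\theta+\kappa)]$ for $j\le m$. By~\eqref{eqn:partial},
\[
\partial^mg=2(2y)^{-m}p^{m+1}\kappa\,[1+O(\theta+\kappa+1/Y)],
\]
with a constant independent of $Y$ and $n$. Since $\kappa(y)\le\kappa(Y)\to e^{-Y}$, we may fix $Y$ so that this expression is positive for all large $n$. Moreover, $(\log\psi')'\le C\psi'$ implies $\psi'\le k^{-C}$. Hence, $p^{j+1}\kappa\to0$ at the right end when $n$ is large, and so does $\partial^jg$.

Next, consider $0<y\le Y$. Here, $g-g_0$ and each of its derivatives are $O(\theta)$, because the same holds for $\chi(y)-y$, with $\chi$ as in the proof of Lemma~\ref{lem:local}. Taylor's theorem and~\eqref{eqn:partial} give $\partial^m(g-g_0-P)=O(\theta y^{5-2m})$. The operator $\partial^m$ annihilates $1$, $y^2$, and $y^4$. It maps $y$ to a negative function and $y^3$ to a positive multiple of $y^{3-2m}$. By Lemma~\ref{lem:local},
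\[
\partial^mg\ge\tfrac12E[S^me^{-SY^2}]+\theta y^{3-2m}(c-Cy^2).
\]
The first term is a positive constant. The second is nonnegative for $y^2\le c/C$ and is $O(\theta)$ otherwise. Therefore, $\partial^mg\ge0$ for large $n$.
\end{proof}

\section{A Necessary Condition}\label{sec:necessary}
The power in Theorem~\ref{thm:powers} cannot be dropped, even for convex positive-definite functions. The obstruction is expressed through the second difference
\[
\Delta(r)=1-2k(r)+k(2r).
\]
For a random binning with kernel $k$, let $\mathcal{E}(x,h)$ be the event that neither $x-h$ nor $x+h$ lies in the bin of $x$. Inclusion--exclusion shows that $\Delta(\|h\|)$ equals $\Pr(\mathcal{E})$ plus the probability that $\mathcal{E}$ occurs and $x\pm h$ share a bin. Hence,
\begin{equation}\label{eqn:Delta}
\Pr(\mathcal{E}(x,h))\le\Delta(\|h\|)\le2\Pr(\mathcal{E}(x,h)).
\end{equation}

It is known from small-angle scattering that for piecewise smooth media, edges produce a term of order $r^2$ in the correlation function~\cite{CCBE}. One thus expects that if $\Delta(r)$ is much smaller than $r^2$, then three bins never meet, which in the plane forces some bins to be long. The following theorem makes this quantitative for arbitrary measurable bins.

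\begin{theorem}\label{thm:necessary}
Let $d\ge2$ and $k\in\cB_d$. If $\Delta(r)=O(r^s)$ as $r\to0$ for some $s>2$, then for all large $R$,
\begin{equation}\label{eqn:tail}
\sup_{r\ge R}k(r)\ge cR^{-2s/(s-1)}.
\end{equation}
\end{theorem}

\begin{proof}
We may take $d=2$. Let $\mathrm{den}(x,\rho)$ be the fraction of the disc $B(x,\rho)$ that is occupied by the bin of $x$. Call $x$ \emph{$\rho$-thin} if $\mathrm{den}(x,\rho)\le2/5$. In this case, $\mathcal{E}(x,h)$ occurs for at least a fifth of all $h\in B(0,\rho)$. By~\eqref{eqn:Delta} and Markov's inequality,
\begin{equation}\label{eqn:thin}
\Pr(x\text{ is }\rho\text{-thin})\le C\rho^s.
\end{equation}

Let $w=\epsilon R^{-1/(s-1)}$ with a small constant $\epsilon$, and let $\eta=2^{-J}w/20$ with a large integer $J$. Take an equilateral triangle with side between $R$ and $2R$, subdivided into equilateral triangles of side $\eta$. Let $U$ be the concentric disc of radius $3R$. Define the random measure
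\[
d\mu(x)=\sum_{j\ge1}(2^{-j}w)^{-2}\,\mathbf{1}\{x\text{ is }2^{-j}w\text{-thin}\}\,dx.
\]
By~\eqref{eqn:thin}, $E[\mu(U)]\le CR^2w^{s-2}=C\epsilon^{s-1}R/w$. The expected number of $20\eta$-thin vertices is $O(R^2\eta^{s-2})$, which tends to zero as $J\to\infty$. Thus, with probability at least $1/2$, no vertex is $20\eta$-thin and $\mu(U)\le C\epsilon^{s-1}R/w$. We work on this event.

First, we find a long bin. If the vertices of a small triangle lay in three different bins, one of these bins would occupy at most a third of the disc of radius $21\eta$ about the first vertex. Since $(21/20)^2/3<2/5$, one of the vertices would be $20\eta$-thin. So no such triangle exists. Group the vertices into clusters by joining neighbors that share a bin. If every cluster missed a side of the large triangle, we could label each cluster by such a side, and Sperner's lemma would give a small triangle that meets three clusters, and hence three bins. Therefore, some cluster touches all three sides. It contains a path between two vertices $x_0$ and $x'$ with $\|x_0-x'\|\ge\sqrt3R/4>0.4R$.

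Next, we show that this bin has a large area. Suppose that a vertex $x$ has $\mathrm{den}(x,w)<1/10$. Since $\mathrm{den}(x,2^{-J}w)>2/5$, some $\rho=2^{-j}w$ with $j\ge1$ satisfies
\[
\mathrm{den}(x,\rho)\ge1/10>\mathrm{den}(x,2\rho).
\]
Every point of $B(x,\rho)$ in the bin of $x$ is then $\rho$-thin, and so $\mu(B(x,w))\ge\pi/10$.

For each integer $i\ge0$ with $3wi\le0.4R$, choose a vertex $x_i$ on the path with $3wi\le\|x_i-x_0\|<3wi+\eta$. The discs $B(x_i,w)$ are disjoint. If $\epsilon$ is small, the bound on $\mu(U)$ shows that at most $R/(80w)$ of them have $\mathrm{den}(x_i,w)<1/10$. Each of the ranges $3wi\le0.1R$ and $3wi\ge0.3R$ contains at least $R/(40w)$ indices. The bin therefore has two parts in $U$, each of area at least $\pi Rw/800$, at distance at least $R/10$ from each other.

Finally, take the expected measure of the pairs in $U\times U$ that share a bin and are at least $R/10$ apart:
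\[
(9\pi R^2)^2\sup_{r\ge R/10}k(r)\ge\frac12\left(\frac{\pi Rw}{800}\right)^2.
\]
Since $w^2/R^2=\epsilon^2R^{-2s/(s-1)}$, this proves~\eqref{eqn:tail}.
\end{proof}

The condition $s>2$ is needed, since the compactly supported kernels of Theorem~\ref{thm:rational} have $\Delta(r)=O(r^2)$. The exponent in~\eqref{eqn:tail} is also the best possible, in the following sense.

\begin{theorem}\label{thm:sharp}
For every $2<s\le3$, there exists $k\in\cB_2$ with $\Delta(r)=O(r^s)$ as $r\to0$ and $k(r)=O(r^{-2s/(s-1)})$ as $r\to\infty$.
\end{theorem}

\begin{proof}
Take nested square grids of spacings $2^n$, $n\ge0$, with a uniformly random position and orientation. Let $a_n=2^{-n/(s-1)}/8$. For a square $\Sigma$ of level $n$, let $U_{\Sigma}$ be the set of points within distance $1/4-a_n$ of the concentric square of side $2^n-1/2$. This set is convex, is a union of discs of radius $1/8$, and contains the sets of the four children of $\Sigma$, if any. Removing the latter from $U_{\Sigma}$ defines a bin. These bins cover any given point almost surely. Let $k_1$ be their kernel.

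On the event $\mathcal{E}(x,h)$ with $\|h\|=r$, the segment from $x-h$ to $x+h$ almost surely meets two of the curves $\partial U_{\Sigma}$, or one of them twice. Two curves of levels $n\le n'$ are at least $a_n-a_{n+1}=ca_n$ apart. In the first case, therefore, the segment meets a curve whose level satisfies $2^{-n}\le Cr^{s-1}$. These curves have length $O(r^{s-1})$ per unit area, so the probability is $O(r^s)$. In the second case, the segment contains a chord of $U_{\Sigma}$ of length at most $2r$. Because of the inscribed discs, such a chord lies within $O(r^2)$ of a parallel supporting line. The possible midpoints $x$ then cover an area $O(r^3)$ for each square, and there are $4/3$ squares per unit area. By~\eqref{eqn:Delta}, the second difference of $k_1$ is $O(r^s)$.

A bin of level $n\ge1$ has diameter less than $2^{n+1}$. It is covered by six strips of length $2^n$ and width $O(a_n)$, together with nine unit discs. Hence, the origin lies in such a bin with probability $O(2^{-n}a_n)$, and the bin has area $O(ra_n+1)$ in $B(0,2r)$. For large $r$,
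\[
\int_{r\le\|h\|\le2r}k_1(\|h\|)\,dh\le C\sum_{n:\,2^{n+1}\ge r}2^{-n}a_n(ra_n+1)\le Cr^{-2/(s-1)}.
\]
The scale mixture $k(r)=\int_1^2k_1(tr)\,dt$ has both required properties.
\end{proof}

\section{Example Kernels}\label{sec:examples}
We now regard the kernels~\eqref{eqn:polya} as functions of the Euclidean distance in $\real^d$, $d\ge2$. The second difference of $(1-r/w)_+$ is at most $1$ and vanishes for $w\ge2r$. Therefore,
\begin{equation}\label{eqn:F}
\Delta(r)\le F(2r)\qquad\text{and}\qquad k(r)\le1-F(r).
\end{equation}

\subsection{Constructed from Gamma Distribution}
Let $k_s$ be the kernel~\eqref{eqn:polya} of the gamma distribution with shape $s$ and scale $1$. Rahimi and Recht~\cite{RR} used $k_2(r)=e^{-r}$, and the work~\cite{CCL} proposed tuning $s$. For isotropic kernels, the original choice turns out to be the largest possible one.

\begin{corollary}\label{cor:gamma}
For every $d\ge2$, we have $k_s\in\cB_d$ if and only if $s\le2$.
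\end{corollary}

\begin{proof}
The kernel $e^{-r}$ belongs to $\cB_d$~\cite{CD}. For $s<2$, a gamma variable of shape $s$ is the product of one of shape $2$ and an independent Beta$(s,2-s)$ variable. Thus, $k_s$ is a scale mixture of $e^{-r}$. For $s>2$, the bounds~\eqref{eqn:F} show that $\Delta(r)=O(r^s)$ and that $k_s$ decays exponentially, contrary to Theorem~\ref{thm:necessary}.
\end{proof}

The case $k_3(r)=(1+r/2)e^{-r}$ is instructive. The function $-k_3'(\sqrt t)$ is completely monotone, so $k_3\in\cH_d$ for every $d$~\cite{Gneiting}. Hence, $k_3$ is positive-definite in all dimensions. Moreover, $1-k_3$ is an $L_1$ metric, which is Charikar's necessary condition for hashing~\cite{Charikar}. Nevertheless, $k_3$ has no binning even in the plane.

\subsection{Constructed from Other Distributions}
By the same argument, the shifted Poisson distribution gives no binning kernel for $d\ge2$. Neither does the Nakagami distribution with shape greater than $1$, nor the Weibull distribution with shape greater than $2$.

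Euclid's hat has compact support and satisfies $h_d(r)=1-cr+O(r^3)$, so it is excluded as well. The functions $h_1$, $h_2$, and $h_3$ are the triangular, circular, and spherical models, whose realizability as mosaics was studied by Emery~\cite{Emery}; we claim no novelty for these three cases. In the other direction, $h_d$ and $k_s$ with an integer $s\ge3$ are regular and have a cusp. By Theorem~\ref{thm:powers}, all their sufficiently high powers are binning kernels.

\subsection{Summary}
Table~\ref{tab:summary} collects the kernels considered so far.

\begin{table}[ht]
\centering
\caption{Isotropic kernels on $\real^d$, $d\ge2$, and the existence of a random binning map.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Kernel & Binning exists & Reference\\
\hline
$(1-r)_+^{\alpha}$, $d\ge d_0$ & if and only if $\alpha\ge(d+1)/2$ & Theorem~\ref{thm:main}\\
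$\left(\frac{1-r}{1+r}\right)_+^m$, integer $m$ & if $m\ge(d+1)/2$ & Theorem~\ref{thm:rational}\\
$k^n$, regular $k$, large $n$ & if and only if $k'(0)<0$ & Theorem~\ref{thm:powers}\\
From gamma, shape $s$ & if and only if $s\le2$ & Corollary~\ref{cor:gamma}\\
From Nakagami & only if shape $\le1$ & Theorem~\ref{thm:necessary}\\
From Weibull & only if shape $\le2$ & Theorem~\ref{thm:necessary}\\
From shifted Poisson; Euclid's hat & never & Theorem~\ref{thm:necessary}\\
\hline
\end{tabular}
\end{table}

\section{Random Feature Maps}\label{sec:maps}
For any $k\in\cB_d$, the inner product of two binning features is a Bernoulli variable with variance $k-k^2$. The error formula of~\cite{CCL} therefore carries over. If $\widetilde K$ is the average of $D$ independent samples on $n$ data points, then
\[
E\big[\|\widetilde K-K\|_F^2\big]=\frac1D\Bigg(\sum_{i,j=1}^nK_{ij}-\|K\|_F^2\Bigg).
\]
The random Fourier map that pairs a sine with a cosine has variance $\frac12[1+k(2r)]-k(r)^2$ per frequency~\cite{SS}, which is no larger than that of either Fourier map analyzed in~\cite{CCL}. It still exceeds the binning variance by $\Delta(r)/2\ge0$. For the truncated power, suppose that each data point has at most $\ell$ data points within distance $1$. Then, the expected squared error is at most $n\ell/(4D)$ for random binning and at least $n(n-\ell)/(2D)$ for random Fourier.

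The balls of Lemma~\ref{lem:leaves} need not be generated in the whole space. Given the diameter distribution $F$, one samples their bins exactly on a data set by repeating the following steps until all points are assigned:
\begin{enumerate}
\item Choose an unassigned point $x$ uniformly, a diameter $w$ from $F$, and a center uniformly within distance $w/2$ of $x$.
\item Count the number $j$ of unassigned points in this ball.
\item With probability $1/j$, make these points a new bin.
\end{enumerate}
The first step proposes a ball in proportion to $j$ times the Poisson intensity, and the third step removes the factor $j$. Each trial assigns one point in expectation. Hence, the expected number of trials is $n$, and each trial costs one range query. In high dimensions, range queries are much more expensive than rounding to a grid, and we make no claim of a speedup there.

\section{Summary of Contributions and Conclusion}\label{sec:conclude}
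This work addresses the question, raised by Chen, Cheng, and Liu~\cite{CCL}, of whether the connection between Polya's criterion and random binning extends beyond tensor products.

First, we show that it extends to the classical isotropic form of the criterion. For all $d\ge d_0$, the truncated power is a binning kernel exactly when it is positive-definite (Theorem~\ref{thm:main}). Every kernel that meets the Polya--Askey criterion then has an exact random binning map (Corollary~\ref{cor:askey}).

Second, we give results that hold in every dimension. They include an explicit compactly supported family (Theorem~\ref{thm:rational}) and a characterization of the regular kernels that have a binning power (Theorem~\ref{thm:powers}).

Third, we prove a necessary condition for binning in two or more dimensions, with an exponent that is optimal in the plane for $2<s\le3$ (Theorems~\ref{thm:necessary} and~\ref{thm:sharp}). It determines the admissible shapes of the gamma distribution (Corollary~\ref{cor:gamma}).

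Two questions remain open. We have not computed $d_0$, and we do not know whether the critical exponent $(d+1)/2$ is attained for $2\le d<d_0$. We also do not know whether the truncated power has a binning in which a point can be located, independently of the other data, in time polynomial in $d$.

\begin{thebibliography}{99}\small
\bibitem{AM} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B}, 36:99--102, 1974.
\bibitem{Askey} R.~Askey. Radial characteristic functions. Technical Report 1262, Mathematics Research Center, University of Wisconsin--Madison, 1973.
\bibitem{Balog} M.~Balog, B.~Lakshminarayanan, Z.~Ghahramani, D.~M. Roy, and Y.~W. Teh. The Mondrian kernel. In \emph{UAI}, 2016.
\bibitem{Charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
\bibitem{CCL} J.~Chen, D.~Cheng, and Y.~Liu. On Bochner's and Polya's characterizations of positive-definite kernels and the respective random feature maps. arXiv:1610.08861, 2016.
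\bibitem{CD} J.-P. Chil\`es and P.~Delfiner. \emph{Geostatistics: Modeling Spatial Uncertainty}. Wiley, second edition, 2012.
\bibitem{CCBE} S.~Ciccariello, G.~Cocco, A.~Benedetti, and S.~Enzo. Correlation functions of amorphous multiphase systems. \emph{Phys. Rev. B}, 23:6474--6485, 1981.
\bibitem{DIIM} M.~Datar, N.~Immorlica, P.~Indyk, and V.~S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{SoCG}, 2004.
\bibitem{Emery} X.~Emery. On the existence of mosaic and indicator random fields with spherical, circular, and triangular variograms. \emph{Math. Geosci.}, 42:969--984, 2010.
\bibitem{ELMM} X.~Emery, C.~Lantu\'ejoul, N.~Mery, and M.~Maleki. Towards a complete characterization of indicator variograms and madograms. arXiv:2601.19800, 2026.
\bibitem{Gneiting} T.~Gneiting. Radial positive definite functions generated by Euclid's hat. \emph{J. Multivariate Anal.}, 69:88--119, 1999.
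\bibitem{Golubov} B.~I. Golubov. On Abel--Poisson type and Riesz means. \emph{Anal. Math.}, 7:161--184, 1981.
\bibitem{KNRVZ} M.~Kapralov, N.~Nouri, I.~Razenshteyn, A.~Velingker, and A.~Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. In \emph{AISTATS}, 2020.
\bibitem{Matheron} G.~Matheron. Sch\'ema bool\'een s\'equentiel de partition al\'eatoire. Technical report, Centre de Morphologie Math\'ematique, Fontainebleau, 1968.
\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{OT} E.~O'Reilly and N.~Tran. Stochastic geometry to generalize the Mondrian process. arXiv:2002.00797, 2020.
\bibitem{OO} C.~Osborne and E.~O'Reilly. The uniformly rotated Mondrian kernel. arXiv:2502.04323, 2025.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
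\bibitem{SKM} S.~G. Samko, A.~A. Kilbas, and O.~I. Marichev. \emph{Fractional Integrals and Derivatives}. Gordon and Breach, 1993.
\bibitem{SSP} D.~Schwab, M.~Schlather, and J.~Potthoff. A general class of mosaic random fields. arXiv:1709.01441, 2017.
\bibitem{SBS} K.~Strokorb, F.~Ballani, and M.~Schlather. Systematic co-occurrence of tail correlation functions among max-stable processes. arXiv:1402.4632, 2014.
\bibitem{SS} D.~J. Sutherland and J.~Schneider. On the error of random Fourier features. In \emph{UAI}, 2015.
\bibitem{Williamson} R.~E. Williamson. Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.}, 23:189--207, 1956.
\end{thebibliography}

\end{document}
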